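# Anchoring templates with prescribed asymptotic phase: global persistence and the exact gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P:B\to M$ be a $C^r$ retraction ($r\ge2$) onto a closed connected submanifold, and let $g$ be a $C^{r-1}$ vector field on $M$. We show that some complete vector field makes $M$ a normally hyperbolic global attractor with dynamics $g$ and asymptotic phase $P$ if and only if $P$ is a submersion with Euclidean fibers. In that case, for $1\le s\le r-2$ and any gain above a number $\mu_s(g)$ given by Lyapunov exponents, we construct a forward complete such field that is globally robust. Every $C^{s+1}$ field uniformly $C^1$-close to it keeps the whole basin $B$ and has a $C^s$ phase uniformly close to $P$. For $C^\infty$ data the bound on the gain cannot be lowered. The main ingredient is a converse to Fenichel's theorem on smoothness of phase, valid for $C^\infty$ compact normally attracting manifolds of $C^\infty$ flows.

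**Contents.** 1. Introduction. 2. Motivation. 3. Attractors arising as zero sections. 4. Robustness and the exact gain. 5. Examples. 6. Discussion. Appendices A–D.

## 1. Introduction

A running animal or a legged robot has many more degrees of freedom than the models used to describe its gait. Full and Koditschek [FK] call the small model a *template* and the large one an *anchor*. The template predicts the anchor well if each motion of the anchor merges with one particular motion of the template. A designer would like to choose which motion this is, and to have the choice survive modeling errors.

To formalize this, let $B$ be a smooth $n$-manifold with a Riemannian metric, not necessarily complete. An open subset of $\mathbb R^n$ is the basic example. Throughout, $M\subset B$ is a compact connected submanifold without boundary, of dimension $0<k<n$.

Suppose that $M$ is invariant under the flow $\phi_t$ of a vector field $f$. Write $A_t(p)$ for the restriction of $D\phi_t$ to $T_pM$, and $N_t(p)$ for the map induced on $T_pB/T_pM$. We call $M$ a *normally attracting invariant manifold* (NAIM) if $\|N_t\|\max(1,\|A_t^{-1}\|)\to0$ uniformly on $M$ as $t\to\infty$.

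**Definition 1.** A map $P_f$ from the basin of $M$ to $M$ is the *(unique asymptotic) phase* if, for all $x$ in the basin and all $q\in M\setminus\{P_fx\}$,
$$d(\phi_tx,\phi_tP_fx)\to0\qquad\text{and}\qquad \frac{d(\phi_tx,\phi_tP_fx)}{d(\phi_tx,\phi_tq)}\to0 .$$
Its fibers are the *isochrons*. We speak of *$C^s$ isochrons* if they form a $C^s$ foliation, and of *$C^s$ phase* if both $M$ and $P_f$ are $C^s$. The letter $s$ always denotes a positive integer.

**Definition 2.** Let $2\le r\le\infty$. By *$C^r$ data* we mean a $C^r$ submanifold $M$, a $C^{r-1}$ vector field $g$ on $M$, and a $C^r$ retraction $P:B\to M$. An *anchor* is a forward complete $C^{r-1}$ vector field $f$ on $B$ with $f|_M=g$, for which $M$ is a NAIM with basin $B$ and phase $P$. It is *complete* if its flow also exists for all negative times.

Kvalheim and Revzen [KR] construct anchors on open sets $B\subset\mathbb R^n$. They assume that $M=G^{-1}(0)$ for a submersion $G$ whose level sets are transverse to the fibers of $P$ and which satisfies a growth condition. Their main theorem [KR, Theorem 2] says that after a $C^1$-small perturbation there is still a NAIM, with $C^{r-2}$ phase on some open subset of $B$. Its proof uses a normal contraction rate $\mu>rL$, where $L$ is a bound on the derivative of the field, so that $\|A_t\|\le e^{L|t|}$.

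Eldering, Kvalheim and Revzen [EKR] later showed that the phase of a NAIM of a flow makes its basin a disk bundle. Kvalheim [K] has recently stabilized first-order templates in fully actuated second-order systems, with smooth phase for all sufficiently large gains. The phase is not prescribed there. All three papers obtain smoothness of the phase from Fenichel's sufficient condition [F77], now called center bunching.

We improve the theorem of [KR] in three ways.

1. **The geometric hypothesis becomes necessary and sufficient.** A complete anchor exists exactly when $P$ is a submersion with Euclidean fibers (Theorem 1). No map $G$ is needed, so the normal bundle of $M$ may be nontrivial.
2. **Persistence becomes global.** Under this hypothesis, and for $s\le r-2$, we construct a forward complete anchor whose uniformly $C^1$-small, $C^{s+1}$ perturbations all have basin $B$. Their phase is $C^s$ and is uniformly close to $P$ on all of $B$ (Theorem 2).
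3. **The gain becomes exact.** It suffices that $\mu>\mu_s(g)$, with $\mu_s(g)$ defined in (2) below. For $C^\infty$ data the construction fails whenever $0<\mu\le\mu_s(g)$ (Corollary 1).

The first point is a short step from [EKR] and a theorem of Meigniez [Me]. Most of the work goes into the third. It rests on Theorem 3: for a $C^\infty$ NAIM of a $C^\infty$ field, bunching is *necessary* for the isochrons to be robustly $C^s$, even under $C^\infty$-small perturbations that fix the template.

Converses concerning the manifold, as opposed to its phase, go back to Mañé [Ma]; see also [BK]. For Anosov systems, Hasselblatt [Ha] and Hasselblatt and Wilkinson [HW] showed that bunching is optimal by using obstructions at periodic orbits. We borrow their idea of comparing what the past and the future of an orbit require. Our templates need not be hyperbolic or have periodic orbits, so we attach the obstruction to an ergodic measure. We know of no earlier converse for phase in this generality.

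In §2 we find the necessary condition on $P$ and recall the theory we use. The construction is in §3 and its robustness is stated in §4. Examples and a discussion follow in §§5–6. The longer proofs are in the appendices.

## 2. Motivation: what an anchor imposes on its phase map

A complete anchor carries every compact piece of an isochron into a small disk near $M$. This restricts the topology of the isochrons, and it turns out to be the only restriction.

**Theorem 1.** *Let $r\ge2$ and let $P:B\to M$ be a $C^r$ retraction onto a $C^r$ submanifold. The following are equivalent.*

1. *$P$ is a submersion and each of its fibers is diffeomorphic to $\mathbb R^{n-k}$.*
2. *For every $C^{r-1}$ field $g$ on $M$, the data $(M,g,P)$ have a complete anchor.*
3. *Some complete $C^1$ field on $B$ has $M$ as a globally asymptotically stable invariant set, and its flow commutes with $P$.*

*Proof.* The implication 1 ⇒ 2 is contained in Proposition 4 below, and 2 ⇒ 3 follows from Proposition 1(a).

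Assume 3; for NAIMs the conclusion is in [EKR]. A retraction is a submersion near $M$, so $P\phi_t=\phi_tP$ makes it a submersion everywhere. Choose a tubular neighborhood $U$ of $M$ that meets each fiber of $P$ in an open disk. If $Z\subset P^{-1}(p)$ is compact, then $\phi_t(Z)\subset U$ for large $t$. Hence $Z$ lies in $\phi_{-t}(U\cap P^{-1}(\phi_tp))$, which is an open subset of $P^{-1}(p)$ diffeomorphic to $\mathbb R^{n-k}$. The Brown–Stallings theorem [Mi] says that a manifold is diffeomorphic to Euclidean space if every compact subset lies in an open subset diffeomorphic to Euclidean space. This gives 1. ∎

### 2.1 The structure of a NAIM and its persistence

The following facts are in [F71, F74] and [HPS, Theorems 4.1 and 5.5]; see also [EKR, §2.1]. Unless we say otherwise, closeness of vector fields is measured on a compact neighborhood of $M$.

**Proposition 1.** *Let $M$ be a $C^1$ NAIM of a $C^j$ field $f$, where $1\le j<\infty$.*

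*(a) $M$ is asymptotically stable and has a phase $P_f$, which is a continuous retraction commuting with the forward flow. Near $M$ the isochrons are $C^j$ disks that vary continuously in the $C^j$ topology. Their tangent planes form a continuous invariant plane field, whose restriction $E^{\rm st}$ to $M$ is complementary to $TM$.*

*(b) There is a neighborhood $U$ of $M$ such that every field $f'$ sufficiently $C^1$-close to $f$ has a NAIM $M'\subset U$, the continuation of $M$, whose basin contains $U$. As $f'\to f$ in $C^1$, we have $M'\to M$ in $C^1$. The map $P_{f'}$ and the tangent planes of its fibers converge uniformly on $U$ to those of $f$.*

*(c) If $\|N_t\|\|A_t^{-1}\|^j\to0$ uniformly, then $M$ is $C^j$.*

### 2.2 Rates and smoothness

For an ergodic invariant probability measure $m$ of the flow on $M$, put
$$\chi^+(m)=\lim_{t\to\infty}\frac1t\int\log\|A_t\|\,dm,\qquad \chi^-(m)=-\lim_{t\to\infty}\frac1t\int\log\|A_t^{-1}\|\,dm,$$
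$$\nu(m)=\lim_{t\to\infty}\frac1t\int\log\|N_t\|\,dm .$$
These are the largest and smallest tangential Lyapunov exponents and the largest normal one.

**Proposition 2** ([Sc, SS]). *If $a_t(p)$ is continuous and $a_{t+\tau}\le a_t+a_\tau\circ\phi_t$ on $M$, then*
$$\lim_{t\to\infty}\frac1t\max_Ma_t=\max_{m\ \mathrm{ergodic}}\ \lim_{t\to\infty}\frac1t\int a_t\,dm .$$

The maximum on the right is attained, by upper semicontinuity and ergodic decomposition. For $i,j\ge0$ we obtain
$$\|N_t\|\|A_t\|^i\|A_t^{-1}\|^j\to0\text{ uniformly}\iff \nu+i\chi^+-j\chi^-<0\text{ for all ergodic }m.\tag{1}$$
By submultiplicativity, the left side holds as soon as the product is less than $1$ on $M$ for one $t>0$. Each condition of the form (1) therefore passes to the continuation under $C^1$-small perturbations.

**Definition 3.** A NAIM is *$s$-bunched* if $\nu(m)+s\chi^+(m)<\chi^-(m)$ for every ergodic $m$.

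**Proposition 3.** *Let $M$ be an $s$-bunched NAIM of a $C^1$ field $f$. Every $C^{s+1}$ field $f'$ sufficiently $C^1$-close to $f$ has $C^s$ isochrons. If also $\nu<s\chi^-$ for every ergodic $m$, then $f'$ has $C^s$ phase and $P_{f'}$ is a submersion.*

This is a form of the theorems of [F77, HPS]. We need it without assuming that $M'$ is $C^{s+1}$, so we include a proof in Appendix B.

## 3. Attractors arising as zero sections

### 3.1 The assumption and its consequence

Fix $C^r$ data. Our only assumption is the following.

**(E)** $P$ is a submersion whose fibers are diffeomorphic to $\mathbb R^{n-k}$.

The assumptions of [KR] imply (E), as is shown in §3.3 of that paper. The next lemma, proved in Appendix A, takes the place of their map $G$.

**Lemma 1.** *Let $1\le r\le\infty$, and let $P$ be a $C^r$ retraction onto a $C^r$ submanifold $M$ satisfying (E). Give $M$ a compatible $C^\infty$ structure. Then there are a $C^\infty$ vector bundle $\pi:E\to M$ and a $C^r$ diffeomorphism $\Psi:E\to B$ with $P\Psi=\pi$ and $\Psi(0_p)=p$.*

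We identify $B$ with $E$ by means of $\Psi$. We realize $E$ as a subbundle of some $M\times\mathbb R^d$, write its points as $(p,y)$, and let $\Pi(p)$ be the orthogonal projection onto $E_p$.

### 3.2 Lifting the dynamics and stabilizing $M$

Choose a *gain* $\mu>0$ and a *profile*, that is, a smooth function $\alpha:[0,\infty)\to[\mu,\infty)$ equal to $\mu$ on $[0,1]$. Following [KR], we take $f=f_h+f_v$ to be the sum of a horizontal and a vertical field:
$$f_h(p,y)=\big(g(p),\ [D\Pi_p\,g(p)]\,y\big),\qquad f_v(p,y)=\big(0,\ -\alpha(|y|)\,y\big).$$
Differentiating $\Pi^2=\Pi$ gives $\Pi\dot\Pi\Pi=0$. Hence $f_h$ is tangent to $E$, and its flow maps fibers to fibers by linear isometries.

### 3.3 Properties of the resulting field

Define
$$\mu_s(g)=\max_{m\ \mathrm{ergodic}}\ \max\big\{0,\ -s\chi^-(m),\ s\chi^+(m)-\chi^-(m)\big\}.\tag{2}$$
The same formula with $s=0$ defines $\mu_0(g)$, and $\mu_0(g)\le\mu_s(g)$.

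**Proposition 4.** *If $\mu>\mu_0(g)$, then $f$ is an anchor, and $\nu(m)=-\mu$ for all $m$. If $\alpha\equiv\mu$, it is complete.*

*Proof.* The field $f$ is $C^{r-1}$, restricts to $g$ on $M$, and satisfies $DP\,f=g\circ P$. Along orbits, $\frac d{dt}|y|=-\alpha(|y|)|y|$. Since $|y|$ is proper, $f$ is forward complete and $M$ attracts all of $B$. For constant $\alpha$, the field is also backward complete.

The map $N_t$ is $e^{-\mu t}$ times an isometry. Choose $\mu'$ with $\mu_0(g)<\mu'<\mu$. Proposition 2 gives $\|A_t^{-1}\|\le Ce^{\mu't}$, so $M$ is a NAIM. The same bound shows that two distinct points of $M$ are at distance at least $ce^{-\mu't}$ after time $t$. On the other hand, $d(\phi_tx,\phi_tPx)=O(e^{-\mu t})$. So $P$ satisfies Definition 1. ∎

## 4. Robustness of the construction and the exact gain

For a vector field $h$ on $B$, let $\|h\|_1=\sup_B(|h|+|\nabla h|)$. This norm uses the metric originally given on $B$, which need not be related to the bundle structure. The results of this section are proved in Appendix D.

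**Theorem 2.** *Let $(M,g,P)$ be $C^r$ data satisfying (E), let $1\le s\le r-2$, and let $\mu>\mu_s(g)$. There are a profile $\alpha$ with gain $\mu$ and a number $\theta_0>0$ such that the anchor $f$ of §3 has the following properties. For every $C^{s+1}$ field $f'$ on $B$ with $\|f'-f\|_1<\theta_0$:*

1. *$f'$ is forward complete, and the continuation $M'$ is a $C^s$ NAIM whose basin is all of $B$.*
2. *The phase $P':B\to M'$ is a $C^s$ fiber bundle with fiber $\mathbb R^{n-k}$.*
3. *As $\|f'-f\|_1\to0$, we have $M'\to M$ in $C^1$, $P'\to P$ uniformly on $B$, and $\ker DP'\to\ker DP$ uniformly on compact sets.*

To compare with [KR], take $s=r-2$. If $\|A_t\|\le e^{L|t|}$, then $|\chi^\pm|\le L$, so $\mu_{r-2}(g)\le(r-1)L$. The threshold can be zero when $L$ is positive (§5.3). Under their condition $\mu>rL$, Proposition 1(c) also recovers their conclusion that $M'$ is $C^{r-1}$.

The next theorem is not restricted to the fields of §3.

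**Theorem 3.** *Let $M$ be a $C^\infty$ NAIM of a $C^\infty$ field $f$. The following are equivalent.*

1. *$M$ is $s$-bunched.*
2. *Every $C^\infty$ field sufficiently $C^1$-close to $f$ has $C^s$ isochrons.*
3. *Every $C^\infty$ field that is sufficiently $C^\infty$-close to $f$ and agrees with $f$ on $M$ has $C^s$ phase.*

*Moreover, let $\mathcal A$ be the affine space of $C^\infty$ fields with the same restriction to $M$ and the same $N_t$ as $f$. If $\nu+s\chi^+>\chi^-$ for some ergodic measure, then the fields with $C^s$ phase lie in a closed affine hyperplane of $\mathcal A$.*

**Corollary 1.** *Let the data be $C^\infty$ and satisfy (E). Let $f$ be the field of §3, with any profile of gain $0<\mu\le\mu_s(g)$. Then either $M$ is not a NAIM of $f$, or there are arbitrarily $C^\infty$-small, compactly supported perturbations of $f$ for which the continuation of $M$ does not have $C^s$ phase.*

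## 5. Examples

### 5.1 An attractor that is not a level set

Identify the real symmetric $3\times3$ matrices of trace one with $\mathbb R^5$. Let $B$ be the open set where the largest eigenvalue is simple, and let $P$ send a matrix to the corresponding eigenprojection. Then $P$ retracts $B$ onto the set $M\cong\mathbb{RP}^2$ of orthogonal projections of rank one.

The map $P$ is a submersion, because it is equivariant under rotations and these act transitively on $M$. Each fiber is identified with the set of symmetric $2\times2$ matrices $Y$ such that $Y<(1-\operatorname{tr}Y)I$. This is a nonempty open convex subset of $\mathbb R^3$, so (E) holds. Theorem 2 therefore applies to every smooth template on $\mathbb{RP}^2$. The construction of [KR] does not apply, since regular level sets in open subsets of $\mathbb R^n$ are orientable.

### 5.2 Completeness is needed in Theorem 1

Consider $\dot\vartheta=1$, $\dot y=-y$ on $S^1\times\mathbb R$, and let $B$ be the complement of the closed backward orbit of $(0,1)$. The field is a forward complete anchor on $B$, with $P(\vartheta,y)=(\vartheta,0)$. The fibers of $P$ in $B$ are disconnected, so no complete anchor exists.

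### 5.3 Three thresholds

For a periodic orbit, or a linear flow on a torus, all tangential exponents vanish. So $\mu_s=0$ for every $s$, and any positive gain suffices.

For $\dot\vartheta=1-a\sin\vartheta$ on the circle, the derivative bound is $L=a$. If $0\le a\le1$, then $\mu_s=0$. If $a>1$, the ergodic measures sit at two equilibria with exponents $\pm\sqrt{a^2-1}$, and $\mu_s=s\sqrt{a^2-1}$.

For the geodesic flow of a closed surface of curvature $-1$, we have $\chi^\pm=\pm1$, so $\mu_s=s+1$. When $s<\mu\le s+1$, the attractor is robustly $C^s$ but its phase is not.

## 6. Discussion

The design problem separates into two parts. Existence of a complete anchor depends only on the phase map. The gain our construction needs for a robustly smooth phase depends only on the Lyapunov exponents of the template.

There are some limitations. The diffeomorphism $\Psi$ is obtained by a limiting argument, so the matrix formulas of [KR] remain more convenient when a map $G$ is available. The profile in Theorem 2 grows fast enough that the anchor is only forward complete, which is also the kind of completeness proved in [KR]. Sharpness is proved only for $C^\infty$ data and integer $s$. We have not treated noncompact templates, or anchors constrained to be second-order equations.

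## Appendix A. Proof of Lemma 1

**Reduction to smooth $P$.** Choose a smooth plane field $H$ complementary to $\ker DP$. Apply the inverse function theorem to $(x,w)\mapsto(x,P(\exp_xw))$, where $w\in H_x$. This gives a $C^r$ map $\Theta(x,p)\in B$, defined near the graph of $P$, with $P\Theta(x,p)=p$ and $\Theta(x,Px)=x$.

Let $P_1$ be a smooth map close to $P$ in the strong $C^1$ topology. Then $x\mapsto\Theta(x,P_1x)$ is close to the identity in that topology. It is therefore a $C^r$ diffeomorphism, and it carries $P_1$ to $P$. Smooth manifolds that are $C^1$ diffeomorphic are smoothly diffeomorphic, so $P_1$ has Euclidean fibers. These approximation facts are in [Hi, Chapter 2].

We may thus assume that $P$ is smooth and that $M\subset B$ is the image of a $C^r$ section. It suffices to make $P$ a smooth vector bundle, since a fiberwise translation then moves the zero section to the given section.

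**The linear structure.** By [Me, Corollary 31], a smooth surjective submersion whose fibers are all diffeomorphic to $\mathbb R^{n-k}$ is locally trivial. That such a bundle can be made linear is classical [St]. We give a direct proof by the monotone union argument.

Fix a smooth section $\Sigma$, obtained by approximating the given one. Call a diffeomorphism of $B$ *admissible* if it preserves every fiber and is the identity near $\Sigma$. We claim that any compact set $Z$ can be moved into any neighborhood $U$ of $\Sigma$ by an admissible map.

Cover $M$ by compact sets $C_1,\dots,C_l$, each inside the domain of a trivialization that sends $\Sigma$ to $0$. Take cutoffs $\beta_i\ge0$, compactly supported in these domains and equal to $1$ on $C_i$. Choose neighborhoods $U=U_l\supset\dots\supset U_0$ of $\Sigma$ and radii $\delta_i$ so that, in the $i$th trivialization and over $\operatorname{supp}\beta_i$,
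$$U_{i-1}\subset\{|y|\le\delta_i\}\subset U_i .$$
Let $h_i$ be the time-$t_i$ map of the vertical field $-\beta_i\,b_i(|y|)\,y$. Here $b_i\ge0$ vanishes near $0$ and equals $1$ beyond $\delta_i/2$. For every $t_i\ge0$ we have $h_i(U_{i-1})\subset U_i$. For large $t_i$, the map $h_i$ sends the part of $h_{i-1}\cdots h_1(Z)$ over $C_i$ into $U_i$. So $h_l\cdots h_1$ proves the claim.

Let $E$ be the vertical tangent bundle along $\Sigma$, and let $D_j\subset E$ be its closed disk bundle of radius $j$. Let $\psi_1:E\to B$ be a fiberwise tubular neighborhood, and let $Z_j$ be a compact exhaustion of $B$.

Given a fiberwise open embedding $\psi_j$, choose an admissible $h$ that maps $Z_j\cup\psi_j(D_{j+1})$ into $\psi_j(D_{j+1})$. Let $R$ be a diffeomorphism that is radial in the coordinates $\psi_j$, is supported in $\psi_j(\operatorname{int}D_{j+1})$, and shrinks $\psi_j(D_j)$ into the set where $h$ is the identity. Put $\psi_{j+1}=R^{-1}h^{-1}R\,\psi_j$. Then $\psi_{j+1}=\psi_j$ on $D_j$, and $\psi_{j+1}(D_{j+1})\supset Z_j$. The maps $\psi_j$ stabilize to a fiber-preserving diffeomorphism $E\to B$. ∎

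## Appendix B. Proof of Proposition 3

We use the invariant section method of [HPS]. The rate conditions pass to $M'$, so we may drop the primes and assume that $f$ is $C^{s+1}$.

Take a continuous metric along $M$ with $TM\perp E^{\rm st}$. By (1), there is $T>0$ such that on $M$
$$\|N_T\|\le\tfrac14,\qquad \|N_T\|\|A_T^{-1}\|\max(1,\|A_T\|)^s\le\tfrac14 .$$
Approximate the metric and the splitting $TM\oplus E^{\rm st}$ by a smooth metric and a smooth splitting $H\oplus V$ near $M$. Let $U$ be a small, relatively compact, forward invariant open neighborhood of $M$.

Write $D\phi_T(x)=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ in this splitting. The graph of a linear map $\ell:V\to H$ at $\phi_Tx$ pulls back to the graph of
$$\mathcal G_x(\ell)=(a-\ell c)^{-1}(\ell d-b).$$
If the approximation is good and $U$ is small, then $\mathcal G_x$ preserves the unit ball, and on that ball
$$\|\partial_\ell\mathcal G_x\|\,\max(1,\|D\phi_T(x)\|)^s\le\tfrac12 .$$
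Hence the $C^s$ sections $\ell_0=0$, $\ell_{i+1}(x)=\mathcal G_x(\ell_i(\phi_Tx))$ converge geometrically to the unique invariant section of the unit ball bundle. By Proposition 1(a), this section is the tangent field of the isochrons.

For $1\le j\le s$, covariant differentiation gives
$$D^j\ell_{i+1}=\partial_\ell\mathcal G\cdot(D^j\ell_i\circ\phi_T)\,(D\phi_T)^{\otimes j}+\mathcal R_j .$$
Both $\partial_\ell\mathcal G$ and $\mathcal R_j$ are locally Lipschitz functions of $(\ell_i,\dots,D^{j-1}\ell_i)$, uniformly in $x$. Suppose these lower derivatives converge geometrically. The factor $\frac12$ shows first that $D^j\ell_i$ is bounded. It then shows that $e_i=\sup|D^j\ell_{i+1}-D^j\ell_i|$ satisfies $e_{i+1}\le\frac12e_i+C\tau^i$ for some $\tau<1$. So $D^j\ell_i$ converges geometrically too, and by induction the limit is $C^s$.

By Frobenius' theorem the isochrons form a $C^s$ foliation of $U$, and the flow spreads this to the basin. If $\nu<s\chi^-$ for all $m$, then $M$ is $C^s$ by (1) and Proposition 1(c). Near $M$, the map $P_f$ is then projection along a $C^s$ foliation onto a $C^s$ transversal, so it is a $C^s$ submersion. The identity $P_f=\phi_{-t}P_f\phi_t$ gives the same on the whole basin. ∎

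## Appendix C. An obstruction attached to an ergodic measure

Everything in this appendix is $C^\infty$ unless stated otherwise. Let $\phi_t$ be the flow of $g$ on $M$. Let $\Lambda_t(p):F_p\to F_{\phi_tp}$ be a linear flow on a vector bundle $F\to M$ of positive rank, with $\|\Lambda_t^{-1}\|\le Ce^{-bt}$ for $t\ge0$ and some $b>0$. For a section $c$ of $F$, define the continuous section
$$Rc(p)=\int_0^\infty\Lambda_t(p)^{-1}c(\phi_tp)\,dt .$$

Fix finitely many charts of $M$, frames of $F$ over them, and compact subsets of the charts whose interiors cover $M$. Write
$$\Delta_w^su(x)=\sum_{j=0}^s(-1)^{s-j}\binom sj u(x+jw).$$
We say that a section $u$ has *order $\sigma$* if $|\Delta_w^su(x)|\le C|w|^\sigma$ in these charts, for $x$ in the compact subsets and $w$ small. A $C^s$ section has order $s$.

**Lemma 2.** *Let $m$ be ergodic, and put*
$$\chi=\chi^+(m),\qquad \lambda=-\lim_{t\to\infty}\frac1t\int\log\|\Lambda_t^{-1}\|\,dm .$$
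*Suppose that $0<\sigma\le s$ and $\lambda<\sigma\chi$. Then there is a nonzero linear functional $J$ on smooth sections, continuous in the $C^s$ norm, such that $J(c)=0$ whenever $Rc$ has order $\sigma$.*

*Proof.* We have $\lambda\ge b>0$, so $\chi>0$. Steps 1 and 2 adapt the construction of unstable manifolds in Pesin theory [BP].

**Step 1: a typical orbit.** By the Poincaré recurrence and Oseledets theorems, we can choose a backward recurrent point $q$, a nonzero $v\in T_qM$ and a nonzero $\xi\in F_q^*$ as follows. With $q_i=\phi_{-i}q$, $v_i=D\phi_{-i}v$ and $\xi_i=\xi\Lambda_i(q_i)$,
$$\tfrac1i\log|v_i|\to-\chi,\qquad \tfrac1i\log|\xi_i|\to\lambda .$$
We may also require the standard tempered estimates, which hold almost everywhere [BP]. For each $\varepsilon>0$ there is $C$ such that, for $0\le i\le l$,
$$\|D\phi_{l-i}(q_l)\|\le Ce^{\chi(l-i)+\varepsilon l},\qquad \|\Lambda_{l-i}(q_l)^{-1}\|\le Ce^{-\lambda(l-i)+\varepsilon l}.\tag{3}$$
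Fix $\varepsilon$ small compared with $\chi$ and $\sigma\chi-\lambda$. Below, $O(\varepsilon)$ denotes a multiple of $\varepsilon$ bounded in terms of $s$ alone.

For each $i$, choose one of the fixed charts whose compact subset contains a ball of fixed radius about $q_i$, and translate it so that $q_i=0$. The map $\phi_1$ from chart $i$ to chart $i-1$ becomes a map $G_i$ with $G_i(0)=0$. The transport of covectors $\eta\mapsto\eta\Lambda_1(x)^{-1}$ becomes a matrix $H_i(x)$. On a fixed ball, the derivatives of $G_i$ and $H_i$ of each order are bounded independently of $i$.

Say that a sequence of matrices $L_i$ has *type $\beta$* if $\|L_{i+1}\cdots L_l\|\le Ce^{\beta(l-i)+\varepsilon l}$ for $i\le l$. By (3), $DG_i(0)$ has type $\chi$ and $H_i(0)$ has type $-\lambda$. We use two elementary facts.

(i) *If $L_i$ has type $\beta$ and $\|L_i'-L_i\|\le Ce^{-2\varepsilon i}$, then $L_i'$ has type $\beta$.* Indeed, expanding the product multiplies the bound by at most $\prod_i(1+C'e^{\varepsilon i}\|L_i'-L_i\|)$, which is finite.

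(ii) *Suppose $L_i$ has type $\beta$, $z_{i-1}=L_iz_i+e_i$, $z_K=0$, and $|e_i|\le\delta e^{-\kappa i}$ with $\kappa>\beta+\varepsilon$. Then $|z_i|\le C\delta e^{-(\kappa-\varepsilon)i}$, with $C$ independent of $K$ and $\delta$.* This follows from $z_i=\sum_{l=i+1}^KL_{i+1}\cdots L_{l-1}e_l$.

**Step 2: a curve carrying a covector.** For $K\ge1$ and $|a|\le\rho$, start at $q_K$ with a straight segment and a constant covector, and push both forward:
$$x_K(a)=av_K,\quad \eta_K(a)=\xi_K,\qquad x_{i-1}=G_i(x_i),\quad \eta_{i-1}=H_i(x_i)\eta_i .$$
All constants below are independent of $K$.

Choose $C_0$ with $|v_i|\le C_0e^{-(\chi-\varepsilon)i}$. We claim that, for small $\rho$,
$$|x_i(a)|\le2C_0\rho\,e^{-(\chi-\varepsilon)i}.\tag{4}$$
Suppose (4) holds for all indices above $i$. Apply (ii) to $z_l=x_l-av_l$, whose forcing term is $G_l(x_l)-DG_l(0)x_l=O(|x_l|^2)$. This gives $|x_i-av_i|\le C\rho^2e^{-(2\chi-3\varepsilon)i}$, which implies (4) at $i$ if $\rho$ is small. So (4) follows by downward induction.

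By (4) and (i), $DG_i(x_i)$ has type $\chi$ and $H_i(x_i)$ has type $-\lambda$. We deduce that
$$|\partial_a^jx_i|\le Ce^{(-j\chi+O(\varepsilon))i}\quad(1\le j\le s+2),\qquad |\partial_a^j\eta_i|\le Ce^{(\lambda-j\chi+O(\varepsilon))i}\quad(0\le j\le s+2).\tag{5}$$
Each bound is an application of (ii), with linear part $DG_i(x_i)$ or $H_i(x_i)$:

- For $\partial_ax_i-v_i$, the forcing is $(DG_i(x_i)-DG_i(0))v_i=O(e^{(-2\chi+2\varepsilon)i})$.
- For $\partial_a^jx_i$ with $j\ge2$, the forcing consists of products of lower derivatives of total order $j$. By induction it is $O(e^{(-j\chi+O(\varepsilon))i})$.
- For $\eta_i-\xi_i$, the forcing is $(H_i(x_i)-H_i(0))\xi_i=O(e^{(\lambda-\chi+2\varepsilon)i})$.
- For $\partial_a^j\eta_i$ with $j\ge1$, the forcing is $O(e^{(\lambda-j\chi+O(\varepsilon))i})$, by the product rule and induction.

In each case the unknown vanishes at $i=K$ and $\kappa\ge\beta+\chi-O(\varepsilon)$, so (ii) applies.

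By (5), along a subsequence $K\to\infty$ the pairs $(x_0,\eta_0)$ converge in $C^{s+1}$. The limit is a curve $\gamma$ in $M$ with a covector field $\zeta$ along it, and $\gamma(0)=q$, $\gamma'(0)=v$, $\zeta(0)=\xi$. Shrink $\rho$ so that $\gamma$ is an embedding and $\zeta$ never vanishes. By (4), $d(\phi_{-t}\gamma(a),\phi_{-t}q)\to0$ as $t\to\infty$.

For $a\neq0$, the point $\gamma(a)$ is neither periodic nor an equilibrium. Otherwise recurrence would put $q$ on its orbit. The distance above would then be periodic in $t$ and tend to zero, forcing $\gamma(a)=q$.

**Step 3: the functionals.** For $t\in\mathbb R$ put
$$W_c(t,a)=\zeta(a)\,\Lambda_t(\gamma(a))^{-1}c(\phi_t\gamma(a)),$$
and define $W_c^K$ in the same way from $(x_0,\eta_0)$. Take nodes $a,a+h,\dots,a+sh$ in $(-\rho,\rho)$ with $h>0$, and let $\Delta_h^s$ act on the variable $a$.

For $t=-i+\tau$ with $1\le i\le K$ and $0\le\tau\le1$, we have $W_c^K=\eta_i\cdot(\Lambda_\tau^{-1}\,c\circ\phi_\tau)(x_i)$. So (5) bounds $\partial_a^sW_c^K$. With $\kappa=s\chi-\lambda-O(\varepsilon)>0$, we get
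$$|\Delta_h^sW_c^K(t,a)|\le\begin{cases}Ch^s\|c\|_{C^s}\,e^{\kappa t},&-K\le t\le0,\\[2pt] C\|c\|_{C^0}\,e^{-bt},&t\ge0.\end{cases}\tag{6}$$
The same bounds hold for $W_c$ and all $t$. Therefore
$$J_{a,h}(c)=\int_{-\infty}^\infty\Delta_h^sW_c(t,a)\,dt$$
is a linear functional, continuous in the $C^s$ norm.

The cocycle identity gives, in chart $K$,
$$\xi_K\cdot Rc(av_K)=\int_{-K}^\infty W_c^K(t,a)\,dt .$$
Apply $\Delta_h^s$ to both sides. If $Rc$ has order $\sigma$, the left side is $O(|\xi_K||v_K|^\sigma)$, which tends to zero because $\lambda<\sigma\chi$. Along our subsequence, the right side tends to $J_{a,h}(c)$ by (6) and dominated convergence. Hence $J_{a,h}(c)=0$.

**Step 4: some $J_{a,h}$ is nonzero.** There are two cases.

*Case 1: $\gamma'(a)$ and $g(\gamma(a))$ are linearly independent for some $0<|a|<\rho$.* Take a flow box $(\tau,z)$, $|\tau|<2\tau_0$, centered at $\gamma(a)$, in which $g=\partial_\tau$ and $z(\gamma(a+h))=h\mathbf e_1+o(h)$. Choose a section $c_0$, supported in the part $|\tau|\le\tau_0$ of the box, with
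$$I=\int_{-\tau_0}^{\tau_0}W_{c_0}(t,a)\,dt\ne0 .$$
Put $c_h=\psi(z/h)c_0$, where $\psi$ is smooth, $\psi(0)=1$, and $\psi$ vanishes for $|z|\ge\frac12$.

Both $\|c_h\|_{C^0}$ and $h^s\|c_h\|_{C^s}$ stay bounded as $h\to0$. By (6), the integrands of $J_{a,h}(c_h)$ have a common integrable majorant. We compute their pointwise limit.

For fixed $|t|<2\tau_0$ and small $h$, only the node $a$ contributes, and the integrand equals $(-1)^sW_{c_0}(t,a)$. For $|t|\ge2\tau_0$, the point $\phi_t\gamma(a)$ is off the compact arc $\{z=0,\ |\tau|\le\tau_0\}$, because its orbit is injective. The supports of $c_h$ shrink into this arc, so the integrand vanishes for small $h$. Hence $J_{a,h}(c_h)\to(-1)^sI\ne0$.

*Case 2: $g(\gamma(a))=w(a)\gamma'(a)$ for all $|a|<\rho$.* By continuity, this is the only alternative. The function $w$ is $C^1$ and is nonzero for $a\ne0$. Since $g(q_i)=w(0)v_i\to0$ and $q$ is backward recurrent, $g(q)=0$ and $w(0)=0$. Differentiating gives $Dg(q)v=w'(0)v$, so $w'(0)=\chi>0$.

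Thus the flow along $\gamma$ moves away from $q$. The two open halves of $\gamma$ are disjoint backward invariant arcs of orbits, so they lie on different orbits. Choose nodes in $[-\rho/2,\rho/2]$ with $a+(s-1)h<0<a+sh$, and let $Z=\gamma([2\rho/3,3\rho/4])$. Only the orbit of the last node meets $Z$, and it does so during a single time interval. Choose $c_0$ so that the integral $I$ of $W_{c_0}(t,a+sh)$ over this interval is nonzero.

Let $c_\delta=\psi_\delta c_0$, where $0\le\psi_\delta\le1$ is smooth, equals $1$ on $Z$, and is supported within distance $\delta$ of $Z$. For small $\delta$ the integrand of $J_{a,h}(c_\delta)$ vanishes for all $t\le0$, since the backward orbits of the nodes stay in $\gamma([-\rho/2,\rho/2])$. Dominated convergence on $t\ge0$ gives $J_{a,h}(c_\delta)\to I\neq0$. ∎

## Appendix D. Proofs of the results of §4

### D.1 Proof of Theorem 2

Let $D=\{|y|\le1\}$ and $S=\partial D$. Write points outside $\operatorname{int}D$ as $(\omega,\varrho)\in S\times[1,\infty)$, where $\varrho=|y|$. In these coordinates $f=(f_h(\omega),-\varrho\alpha(\varrho))$. Fix a metric on $S$.

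**Choice of the profile.** Put $\theta=\|f'-f\|_1$ and write $f'-f=(h_1,h_2)$ on $S\times[1,\infty)$. Any two $C^1$ norms are comparable on a compact set. So there is a continuous function $\kappa\ge1$, depending only on the metrics and on $\Psi$, such that $h_1$, $h_2$ and their first $\omega$-derivatives are bounded by $\theta\kappa(\varrho)$.

Choose a profile with $\alpha(\varrho)\ge\varrho\kappa(\varrho)$ for $\varrho\ge2$. Then $b(\varrho)=\kappa/(\varrho\alpha)$ is bounded and integrable on $[1,\infty)$. From now on $\theta$ is small, and constants are independent of $f'$.

**Inside $D$.** Since $\nu=-\mu$ and $\mu>\mu_s(g)$, both hypotheses of Proposition 3 hold. So $M'$ is a $C^s$ NAIM, and $P'$ is a $C^s$ submersion on its basin.

On $D$ we have $\frac d{dt}|y|^2\le-2\mu|y|^2+C\theta$. Hence $D$ is forward invariant for the flow $\phi'_t$ of $f'$, and after a fixed time it lies in the set $U$ of Proposition 1(b). The identity
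$$P'=\phi'_{-t}\circ P'\circ\phi'_t\tag{7}$$
now shows that $P'\to P$ and $\ker DP'\to\ker DP$ uniformly on $D$ as $\theta\to0$.

**Outside $D$.** Here $|h_2|\le\varrho\alpha/2$, so $\varrho$ decreases along orbits and can serve as the independent variable:
$$\frac{d\omega}{d\varrho}=-\frac{f_h+h_1}{\varrho\alpha-h_2},\qquad \frac{dt}{d\varrho}=-\frac1{\varrho\alpha-h_2}.$$
The right sides and their $\omega$-derivatives are bounded by $Cb(\varrho)$. They differ from their values for $f'=f$ by at most $C\theta b(\varrho)$. For $f'=f$, the second right side does not depend on $\omega$.

The orbit of $(\omega,\varrho)$ therefore reaches $S$, at a point $\Omega'$ and after a time $T'$. Write $\Omega$ and $T$ for the same quantities when $f'=f$. Since $b$ is integrable, Gronwall's inequality gives, uniformly in $(\omega,\varrho)$,
$$T'\le C,\qquad |T'-T|+d(\Omega',\Omega)\le C\theta,\qquad \|(\partial_\omega\Omega')^{\pm1}\|\le C,\qquad |\partial_\omega T'|\le C\theta.\tag{8}$$
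So $f'$ is forward complete and the basin of $M'$ is $B$. This proves part 1.

Moreover $P'(\omega,\varrho)=\phi'_{-T'}P'(\Omega')$, so (8) gives $P'\to P$ uniformly on $B$. Convergence of $\ker DP'$ on compact sets follows from (7). This proves part 3.

**The fibers.** Differentiate the last formula for $P'$ and use $DP'f'=f'\circ P'$:
$$\partial_\omega P'=D\phi'_{-T'}\,DP'_{\Omega'}\big[\partial_\omega\Omega'-f'(\Omega')\,\partial_\omega T'\big].$$
By (8), the range of the bracket is a hyperplane within $O(\theta)$ of the tangent space of $S$. It is therefore transverse to $\ker DP'_{\Omega'}$. Thus $P'$ restricts to a submersion on every level set $\{|y|=\varrho\}$ with $\varrho\ge1$.

Let $W$ be a fiber of $P'$. The function $|y|$ is proper on $W$, and we have just shown that it has no critical points on $W$ where $|y|\ge1$. Flowing along a field on $W$ that increases $|y|$ shows that $W$ is diffeomorphic to $W_0=W\cap\{|y|<1\}$.

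The set $W\cap D$ is compact, lies over a small ball in $M$, and has nearly vertical tangent planes. In an isometric trivialization of $E$ over that ball, projection to the fiber is therefore a proper local diffeomorphism from $W_0$ to the open unit ball. It is a covering with $\#(W\cap M)$ sheets.

Now $P\circ P'|_M$ is a local diffeomorphism of $M$ close to the identity. It is a covering homotopic to the identity, hence a bijection. Since $P|_{M'}$ is also a bijection, $\#(W\cap M)=1$. So $W$ is diffeomorphic to $\mathbb R^{n-k}$. Lemma 1, applied to $P'$, proves part 2. ∎

### D.2 Proof of Theorem 3

Proposition 3 gives 1 ⇒ 2. For the fields in 3, the continuation is $M$ itself, which is a smooth transversal to the isochrons. Hence 2 ⇒ 3. We prove the last assertion of the theorem next, and then deduce 3 ⇒ 1.

**The stable bundle depends affinely on the field.** Identify a neighborhood of $M$ with a smooth vector bundle $E$, so that $TB|_M=TM\oplus E$. For $f'\in\mathcal A$, the linearized flow along $M$ has the form $\begin{pmatrix}A_t&C_t\\0&N_t\end{pmatrix}$. Put $c_{f'}=\frac d{dt}C_t|_{t=0}$. This is a smooth section of $F=\operatorname{Hom}(E,TM)$. In bundle coordinates with $f'=(X,Y)$, it equals $\partial_yX(x,0)$.

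The map $f'\mapsto c_{f'}$ is affine and continuous. It is onto: adding to $f'$ a cutoff of the horizontal lift of $c(p)y$, for a linear connection on $E$, adds $c$ to $c_{f'}$ and stays in $\mathcal A$.

Define a linear flow on $F$ by $\Lambda_t\ell=A_t\ell N_t^{-1}$. Then $\|\Lambda_t^{-1}\|=\|A_t^{-1}\|\|N_t\|$ decays exponentially, so Appendix C applies, with $\lambda=\chi^--\nu$. We use the frames of $F$ induced by the charts of $M$ and by frames of $E$.

Write the stable bundle $E^{\rm st}$ of $f'$ as the graph of a continuous section $\ell$ of $F$. Invariance means that $A_t\ell+C_t=(\ell\circ\phi_t)N_t$. The cocycle identity gives $\frac d{dt}(A_t^{-1}C_t)=\Lambda_t^{-1}(c_{f'}\circ\phi_t)$. Multiplying the first identity by $A_t^{-1}$ and letting $t\to\infty$, we find
$$\ell=-Rc_{f'}.\tag{9}$$

**A $C^s$ phase forces $\ell$ to have every order $\sigma<s$.** Differentiating the phase only shows that $\ell$ is $C^{s-1}$. We recover almost all of the missing derivative from the smoothness of the individual isochrons, in the spirit of Journé's lemma [J].

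Suppose $P_{f'}$ is $C^s$, and work in bundle coordinates. By the implicit function theorem, the isochron of $p$ is locally a graph $x=u(p,y)$, where $u$ is $C^s$ and $\ell(p)=\partial_yu(p,0)$. Fix a large integer $j$. By Proposition 1(a), there is $\delta>0$ such that the $y$-derivatives of $u$ up to order $j$ are bounded for $|y|\le\delta$, locally uniformly in $p$.

For a unit vector $e$, put $\psi(\tau)=\Delta_w^su(p,\tau e)$, with the difference taken in $p$. On $[0,\delta]$ we have $|\psi|\le C|w|^s$ and $|\psi^{(j)}|\le C$. On $[0,\tau_0]$, the Taylor polynomial of $\psi$ of degree $j-1$ is thus bounded by $C(|w|^s+\tau_0^j)$. All norms on polynomials of this degree are equivalent, so rescaling gives
$$|\psi'(0)|\le C\,(|w|^s+\tau_0^j)/\tau_0 .$$
Taking $\tau_0=\delta|w|^{s/j}$ yields $|\Delta_w^s\ell(p)|\le C|w|^{s(1-1/j)}$. Since $j$ is arbitrary, $\ell$ has every order $\sigma<s$.

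**Conclusion.** Suppose $\nu+s\chi^+>\chi^-$ for some ergodic $m$. Then $0<\lambda<s\chi^+$, so we can choose $0<\sigma<s$ with $\lambda<\sigma\chi^+$. Let $J$ be given by Lemma 2. By (9) and the preceding step, every $f'\in\mathcal A$ with $C^s$ phase satisfies $J(c_{f'})=0$. This equation defines a closed affine hyperplane of $\mathcal A$, which proves the last assertion.

Finally, suppose 1 fails, so that $\nu+s\chi^+\ge\chi^-$ for some $m$. Add to $f$ a cutoff of the vertical field $\varepsilon y$, with $\varepsilon>0$ small. This fixes $f|_M$, keeps $M$ a NAIM, and raises $\nu$ by $\varepsilon$, so the inequality becomes strict. A further arbitrarily small perturbation of the horizontal kind described above takes the field off the hyperplane. Both perturbations are $C^\infty$-small, compactly supported, and zero on $M$. So 3 fails. ∎

### D.3 Proof of Corollary 1

Assume that $M$ is a NAIM of $f$. Since $0<\mu\le\mu_s(g)$, some ergodic $m$ satisfies $\mu\le s\chi^+-\chi^-$ or $\mu\le-s\chi^-$. In the first case $M$ is not $s$-bunched, and D.2 provides the perturbation.

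In the second case, first lower the gain slightly on $\{|y|\le1\}$ by a $C^\infty$-small, compactly supported change. We may then assume that $\mu<-s\chi^-(m)$ and that $M$ is still a NAIM.

Apply Lemma 2 to the reversed flow on $M$, with $F=E$, $\Lambda_t=N_{-t}$ and $\sigma=s$. Here $\lambda=\mu$ and $\chi=-\chi^-(m)$, so $\lambda<s\chi$. Choose a smooth section $c$ with $J(c)\neq0$. Then
$$Rc(p)=\int_0^\infty N_t(\phi_{-t}p)\,c(\phi_{-t}p)\,dt$$
is not $C^s$.

Add to $f$ the vertical field $\varepsilon c(p)$, cut off outside $\{|y|\le1\}$. On $\{|y|\le1\}$ the new field is affine in $y$. For small $\varepsilon\ne0$, variation of constants shows that the graph of $\varepsilon Rc$ is invariant. It is compact and lies in the basin of $M'$, so it is contained in $M'$. Since $M'$ is a $C^1$ graph over $M$, the two coincide. Hence $M'$ is not $C^s$, and so it does not have $C^s$ phase. ∎
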